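\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\dbar}{\bar\partial}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Stabilizing Long Chains and Large Networks\\ of Hyperbolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the cost of stabilizing a network of $N$ linear $2\times2$ hyperbolic systems depends on $N$. We assume bounded coefficients, a graph of polynomial growth, inputs at nodes of degree at most two that cut the graph into blocks of bounded size, and a uniformly invertible reflection of the actuated waves. We prove that the optimal quadratic cost lies between two powers of the Hautus constant, with constants and exponents independent of $N$. An auto-regressive controller, whose memory and communication range are polynomial in this cost, attains it up to a constant factor. For chains with non-zero transmission coefficients, the Hautus constant is read from a tridiagonal matrix. Under a non-degeneracy condition, a chain of $n$ identical blocks has a cost of order $1$, $n$ or $\varrho^n$, with $\varrho$ explicit. Exponential growth can occur with dissipative boundary couplings and an input in every subsystem. Alternating one reflection coefficient makes the cost bounded. For a chain with a single critical zero, a uniform random perturbation of small size $\eps$ gives almost surely the cost $\exp((1+o(1))\sqrt{\eps\log n})$.
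\end{abstract}

\textbf{Keywords.} Networked Systems, PDE, Stabilization, Scalability, Corona Problem

\section{Introduction}
Freeways, irrigation canals and gas pipelines are modeled by hyperbolic Partial Differential Equations (PDEs) coupled at the nodes of a graph~\cite{BC}. Such networks may contain a great many subsystems, only some of which carry an actuator. A stabilizing controller is then useful only if its overshoot, its decay rate and its communication needs remain acceptable as the network grows.

Much is known for networks of fixed size. Backstepping stabilizes a single subsystem~\cite{CVKB} and chains actuated at one end~\cite{Auriol}. Two subsystems actuated at their junction were treated in~\cite{Redaud}. Braun, Auriol and Brivadis~\cite{BAB1} stabilized a chain of three subsystems from an interior node by an auto-regressive controller, provided that two entire functions have no common zero. Motivated by large road networks, they asked for chains of $N$ subsystems with several inputs. They went on to treat two inputs~\cite{BAB2}, where they also raised the question of the control effort, and to obtain the gains from a corona problem~\cite{BAB3}. The most general result in this line~\cite{BAB4} covers broad classes of networks, including cycles, under the Fattorini--Hautus condition and the stability of the system without in-domain couplings. These works do not estimate how the constants depend on the size of the network. Corona theory gives no general help here: for matrix-valued functions, the exponent in the corona estimate must grow with the dimension~\cite{Treil}.

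Dependence on size has mostly been studied for networks of ordinary differential equations. Optimal controllers are known to be spatially localized when stabilizability holds uniformly~\cite{BPD,MS}, and vehicle strings show that uniformity can fail~\cite{JB,SPH}. For PDEs, the closest work known to us is~\cite{GOSW}, where stabilizability uniform in the size of the domain is used to prove spatial decay of perturbations, and is characterized for transport equations. The continuum approach of~\cite{HB} concerns a different regime, with many components on one interval.

In this paper we estimate the optimal stabilization cost $J$ of an underactuated network with in-domain couplings. We assume bounded coefficients, polynomial growth of the graph, inputs at nodes of degree at most two that cut the graph into blocks of bounded size, and a uniform version of the reflection condition of~\cite{BAB1}. The boundary couplings need not be dissipative. We obtain three results.
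\begin{enumerate}
\item If $\Gamma$ is the best constant in the Hautus test on the closed right half-plane, then $\sqrt{\Gamma/2}\le J\le C\Gamma^p$, with $C$ and $p$ independent of $N$ (Theorem~\ref{thm:cost}). The upper bound fails if either the block condition or the reflection condition is dropped.
\item An auto-regressive controller with memory $O(J^2)$ and communication range $O(J^2\log 2J)$ attains the cost $J$ up to a constant factor (Theorem~\ref{thm:ctrl}). Thus a family of such networks can be stabilized uniformly by local controllers if and only if $\Gamma$ is bounded.
\item For chains with non-zero transmission coefficients, $\Gamma$ is determined up to constants by a tridiagonal matrix. Under a non-degeneracy condition, we find the exact order of $J$ for identical blocks (Theorem~\ref{thm:per}), and the exact asymptotics of $\log J$ for a weakly disordered critical chain (Theorem~\ref{thm:rand}).
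\end{enumerate}
In particular, a chain can be stabilizable in finite time for every $N$ while every controller has a cost of at least $c\,2^N$ (Example~\ref{ex:exp}). An arbitrarily small alternation of one coefficient removes this growth.

Several tools are borrowed. We use H\"ormander's $\dbar$ approach to corona problems~\cite{Hor} and the exponential weights of Combes and Thomas~\cite{CT}. The controller is a continuous-time variant of the system level architecture of~\cite{WMD}, and the random chain is analyzed by a rare-region argument of Lifshitz type. The benefit of unevenly spaced actuators was noticed for coupled map lattices in~\cite{GCS}. The step that removes the dimension from the corona estimate is Lemma~\ref{lem:patch}. It uses one partition of unity of the frequency plane for each subsystem, adapted to the zeros of the nearby blocks.

Section~\ref{sec:pb} states the problem and the assumptions. Section~\ref{sec:lap} describes the network in the Laplace domain. In Section~\ref{sec:design} we estimate the cost and design the controller. Section~\ref{sec:chain} is devoted to chains.

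\section{Problem formulation}\label{sec:pb}
\subsection{System under consideration}
Consider a connected graph with $N$ edges. Each edge is identified with $[0,1]$, and $\dist$ denotes the path distance. The state $w_i=(u_i,v_i)^\top$ of edge $i$ satisfies
\begin{equation}\label{eq:sys}
\begin{aligned}
&\partial_tu_i+\lambda_i\partial_xu_i=\sigma_i^+(x)v_i,\qquad
\partial_tv_i-\mu_i\partial_xv_i=\sigma_i^-(x)u_i,\\
&w^{\rm in}(t)=Kw^{\rm out}(t)+BU(t),
\end{aligned}
\end{equation}
where $w^{\rm in}=(u_i(0),v_i(1))_i$ and $w^{\rm out}=(u_i(1),v_i(0))_i$. All coefficients are real, the velocities $\lambda_i,\mu_i$ are positive constants, and $\sigma_i^\pm\in L^\infty(0,1)$. The matrix $K$ only couples traces taken at the same node. The inputs are indexed by a set $\cA$ of edges, and $BU$ adds $U_i$ to the condition for $v_i(1)$, for $i\in\cA$. The node at this end of edge $i$ is called \emph{actuated}. We abbreviate the PDEs as $\partial_tw+\Lambda\partial_xw=\Sigma w$. For a \emph{chain}, the boundary conditions read
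\begin{equation}\label{eq:chain}
u_i(0)=q_iv_i(0)+\bar q_iu_{i-1}(1),\qquad
v_i(1)=\rho_iu_i(1)+\bar\rho_iv_{i+1}(0)+\mathbf 1_{i\in\cA}U_i,
\end{equation}
with $u_0=v_{N+1}=0$. The system of~\cite{BAB1} is the case $N=3$, $\cA=\{1\}$.

The state space is $X=L^2(0,1)^{2N}$, complexified in the Laplace domain. For $z=(w,U)$ we set $\|z\|^2=\|w\|_X^2+|U|^2$, where $|\cdot|$ is the Euclidean norm. By the method of characteristics (see also~\cite[Appendix A]{BC}), each $w^0\in X$ and $U\in L^2_{\rm loc}$ determine a unique solution in $C^0([0,\infty),X)$.

\begin{defn}
The \emph{stabilization cost} is the smallest $J\in[1,\infty]$ such that, for all $w^0\in X\setminus\{0\}$,
\[
\inf_U\int_0^\infty\big(\|w(t)\|^2+|U(t)|^2\big)dt\le J^2\|w^0\|^2 .
\]
\end{defn}
The infimum is over all inputs. A lower bound on $J$ therefore applies to every controller, even a centralized, nonlinear or time-varying one. The Laplace transform leads to the problem
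\begin{equation}\label{eq:P}
sw+\Lambda w'-\Sigma w=f,\qquad w^{\rm in}=Kw^{\rm out}+BU,
\end{equation}
in which $f\in X$ is given and both $w\in H^1(0,1)^{2N}$ and $U\in\CC^{\cA}$ are unknown.

\begin{defn}
A \emph{right inverse at $s$} is a bounded linear map $G$ that sends each $f\in X$ to a solution $(w,U)$ of~\eqref{eq:P}. Let $\gamma(s)$ be the least norm of a right inverse, with $\gamma(s)=\infty$ if there is none. The \emph{Hautus constant} is $\Gamma=\max\{1,\sup_{\Re s\ge0}\gamma(s)\}$.
\end{defn}
The least norm is attained by the solution of minimal norm, which is linear in $f$. The condition $\gamma(s)<\infty$ is the Hautus rank condition at $s$.

\subsection{Structural assumptions}
Fix three numbers $M,L,\nu\ge1$.
\begin{assum}\label{as:bd}
The quantities $\lambda_i^{\pm1}$, $\mu_i^{\pm1}$, $\|\sigma_i^\pm\|_\infty$ and $\|K\|$ are at most $M$. Each ball of radius $R\ge1$ meets at most $MR^\nu$ edges.
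\end{assum}
Chains, rings and grids satisfy this growth condition.
\begin{assum}\label{as:cut}
The actuated nodes have degree one or two. Removing them leaves connected components, called \emph{blocks}, with at most $L$ edges each.
\end{assum}
In a chain, this bounds the gaps between the inputs. Since $L$ is arbitrary, the inputs may be sparse.
\begin{assum}\label{as:refl}
The submatrix $Q$ of $K$ that maps $(v_i(0))_{i\in\cA}$ to $(u_i(0))_{i\in\cA}$ is invertible, and $\|Q^{-1}\|\le M$.
\end{assum}
In a chain, this means $|q_i|\ge1/M$ for $i\in\cA$. It corresponds to the condition $q_{11}\ne0$ of~\cite{BAB1}.

Unless stated otherwise, \emph{constants depend only on $M,L,\nu$}. The letters $C,c$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$. In an estimate stated on a vertical strip, they may also depend on the strip.

Add a source $f$ to the PDEs in~\eqref{eq:sys}, and differentiate
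$\sum_i\int_0^1(e^{-\theta(1-x)}u_i^2/\lambda_i+e^{-\theta x}v_i^2/\mu_i)dx$ with $e^\theta=2M^2$. The boundary terms are $e^{-\theta}|w^{\rm in}|^2-|w^{\rm out}|^2\le|U|^2$. Hence
\begin{equation}\label{eq:energy}
\|w(t)\|^2\le C\|w^0\|^2+C\int_0^t\big(\|w\|^2+|U|^2+\|f\|^2\big).
\end{equation}
The open-loop semigroup thus satisfies $\|S(t)\|\le Ce^{\omega t}$ for a constant $\omega\ge0$, which we fix. If $\mathcal R(s)$ is its resolvent, then $(\mathcal R(s),0)$ is a right inverse of norm at most $C/(\Re s-\omega)$ for $\Re s>\omega$. We write $\CC_+=\{\Re s>0\}$.

\section{Laplace-Domain Representation}\label{sec:lap}
\subsection{Decomposition into blocks}
Let $\Phi_i(x,s)$ solve $\partial_x\Phi_i=\Lambda_i^{-1}(\Sigma_i-s)\Phi_i$ with $\Phi_i(0,s)=I$. It is entire in $s$. Since $\Lambda_i$ is real and diagonal, Gr\"onwall's lemma gives $\|\Phi_i^{\pm1}\|\le Ce^{M|\Re s|}$. The differential equation in~\eqref{eq:P} amounts to
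\begin{equation}\label{eq:voc}
w_i(x)=\Phi_i(x,s)\Big(w_i(0)+\int_0^x\Phi_i(x',s)^{-1}\Lambda_i^{-1}f_i(x')dx'\Big).
\end{equation}
Consequently, on every vertical strip,
\begin{equation}\label{eq:trace}
\max_x|w_i(x)|\le C\big(\min_x|w_i(x)|+\|f_i\|\big).
\end{equation}

A solution $z$ of~\eqref{eq:P} with $f=0$ is called \emph{homogeneous}. We parametrize these solutions by the collocated outputs $y=Yz:=(u_i(1))_{i\in\cA}$. For $i\in\cA$, the boundary condition for $v_i(1)$ merely defines $U_i$. Replace it by the equation $u_i(1)=y_i$, and substitute $y_i$ for $u_i(1)$ in the remaining condition at that node, if there is one. Since actuated nodes have degree at most two, the equations split into one square system per block $\beta$:
\[
F_\beta(s)\,(w_i(0))_{i\in\beta}=P_\beta y .
\]
Here $F_\beta$ is an entire matrix of size at most $2L$, and $P_\beta$ is constant. The component $y_i$ only enters the systems of the one or two blocks adjacent to input $i$. Let $\Delta_i$ be the product of the functions $\det F_\beta$ over these blocks, and let $\Delta=\diag(\Delta_i)_{i\in\cA}$. The following lemma is proved in Appendix~\ref{app:zeros}.

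\begin{lem}\label{lem:zeros}
Under Assumptions~\ref{as:bd}--\ref{as:refl}, no function $\det F_\beta$ vanishes identically. Moreover, there is a constant $m\ge1$ with the following property. For each $i\in\cA$ and each $\alpha$ with $0\le\Re\alpha\le\omega+4$, there is a set $Z_{i,\alpha}$ of at most $m$ points such that
\[
|\Delta_i(s)|\ge c\min\{1,\dist(s,Z_{i,\alpha})\}^m\qquad\text{for }|s-\alpha|\le1 .
\]
\end{lem}

Cramer's rule gives a homogeneous solution $n_i(s)$, entire in $s$, whose $i$-th output is $\Delta_i(s)$ and whose other outputs are zero. It is supported within distance $L$ of input $i$, and $\|n_i(s)\|\le Ce^{\tau\Re s}$ on $\CC_+$ for a constant $\tau$. These supports have bounded overlap. Hence the operator $\mathcal N(s)g=e^{-\tau s}\sum_ig_in_i(s)$ satisfies $\|\mathcal N(s)\|\le C$ on $\CC_+$. When $s$ is outside the discrete set of zeros of the functions $\det F_\beta$, a homogeneous solution is determined by its outputs. It then satisfies
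\begin{equation}\label{eq:ker}
z=\mathcal N(s)\,e^{\tau s}\Delta(s)^{-1}Yz .
\end{equation}

\subsection{Families of right inverses}
A Lipschitz function on the graph acts on $(w,U)$ by multiplication, each $U_i$ being multiplied by the value at its node. This action preserves the boundary conditions.

\begin{lem}\label{lem:pert}
Let $G=(G^w,G^U)$ be a right inverse at $\alpha$ with $\|G\|\le\bar\gamma$, and let $\theta$ be a real Lipschitz function on the graph. If $\bar\gamma(|s-\alpha|+M\|\theta'\|_\infty)\le1/2$, then
\[
G_\theta(s)=e^{-\theta}G\big(I+(s-\alpha-\theta'\Lambda)G^w\big)^{-1}e^\theta
\]
is a right inverse at $s$. It is holomorphic in $s$, and $\|e^\theta G_\theta(s)e^{-\theta}\|\le2\bar\gamma$.
\end{lem}
\begin{proof}
The pair $e^{-\theta}Gg$ solves~\eqref{eq:P} with $f=e^{-\theta}(g+(s-\alpha-\theta'\Lambda)G^wg)$. The Neumann series gives the result.
\end{proof}

We now patch these local right inverses together. If $G(s)$ is a locally Lipschitz family of right inverses, then $\dbar G(s)f$ is a homogeneous solution for almost every $s$, because~\eqref{eq:voc} has holomorphic coefficients. In view of~\eqref{eq:ker}, the quantity to control is
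\[
[G]=\operatorname*{ess\,sup}_s\Big(\|G(s)\|+\|\Delta(s)^{-1}Y\dbar G(s)\|\Big).
\]

\begin{lem}\label{lem:patch}
Let Assumptions~\ref{as:bd}--\ref{as:refl} hold, and set $p=m+2+(m+1)(\nu+1)$. Let $\Omega\subset\CC_+$ be an open set that contains $\{\Re s>\omega+1\}$. Suppose that $\gamma\le\bar\gamma$ on $\Omega$, with $\bar\gamma\ge1$. Then there is a locally Lipschitz family $G$ of right inverses on $\Omega$, holomorphic for $\Re s>\omega+3$, such that $[G]\le C\bar\gamma^p$.
\end{lem}
\begin{proof}
Multiplying $\bar\gamma$ by a constant, we may assume that $\|\mathcal R(s)\|\le\bar\gamma$ for $\Re s\ge\omega+1$. Set $\kappa=1/(2(M+3)\bar\gamma)$, and choose a maximal $\kappa$-separated set of points $\alpha\in\Omega$. The discs of radius $\kappa$ about these points cover $\Omega$, and the discs of radius $3\kappa$ have bounded overlap. We define $G$ separately on the subspace $X_j$ of data supported in each edge $j$.

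\emph{Local right inverses.} Fix $j$ and take $\theta=\kappa\dist(\cdot,\text{edge }j)$. Lemma~\ref{lem:pert} gives holomorphic right inverses $G_\alpha(s)$ on $|s-\alpha|<3\kappa$ such that
\begin{equation}\label{eq:loc}
\|e^\theta G_\alpha(s)f\|\le2\bar\gamma\|f\|,\qquad f\in X_j .
\end{equation}
When $\Re\alpha>\omega+2$, we start from $(\mathcal R(\alpha),0)$. Then $G_\alpha(s)$ has zero input, so it equals $(\mathcal R(s),0)$.

\emph{A partition of unity adapted to $j$.} Let $d_{ij}$ be the distance between edges $i$ and $j$. Polynomial growth gives a constant $C_0\ge1$ with
\begin{equation}\label{eq:sum}
\sum_i(1+d_{ij})^{-\nu-1}\le C_0 .
\end{equation}
Set $\eps_i=\kappa(1+d_{ij})^{-\nu-1}/(4mC_0)$. For $\Re\alpha\le\omega+4$, let $I_\alpha$ be the set of radii $t\in[\kappa,2\kappa]$ for which the circle $|s-\alpha|=t$ is at distance at least $\eps_i$ from $Z_{i,\alpha}$, for every $i\in\cA$. The excluded radii have measure at most $\sum_i2m\eps_i\le\kappa/2$, so $|I_\alpha|\ge\kappa/2$. For the other $\alpha$, take $I_\alpha=[\kappa,2\kappa]$. Define
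\[
\varphi_\alpha(s)=\frac{\big|I_\alpha\cap[\,|s-\alpha|,\infty)\big|}{|I_\alpha|},\qquad
\psi_\alpha=\frac{\varphi_\alpha}{\sum_{\alpha'}\varphi_{\alpha'}},\qquad
G(s)f=\sum_\alpha\psi_\alpha(s)G_\alpha(s)f\quad(f\in X_j).
\]
The function $\varphi_\alpha$ equals $1$ for $|s-\alpha|\le\kappa$ and $0$ for $|s-\alpha|\ge2\kappa$. Its gradient vanishes almost everywhere outside the circles with radii in $I_\alpha$. Moreover $|\nabla\psi_\alpha|\le C/\kappa$ on $\Omega$. For $\Re s>\omega+3$ we have $G(s)=(\mathcal R(s),0)$.

\emph{Estimates.} Let $f\in X_j$. For almost every $s$, either $\dbar G(s)f=0$, or $\Re s\le\omega+3$ and $s$ lies on one of the selected circles. In the second case, Lemma~\ref{lem:zeros} gives $|\Delta_i(s)|\ge c\eps_i^m$ for all $i$ at once. By~\eqref{eq:loc}, $\|e^\theta\dbar G(s)f\|\le C\bar\gamma^2\|f\|$. Applying~\eqref{eq:trace} to this homogeneous solution, we obtain
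\[
\big|(\Delta^{-1}Y\dbar Gf)_i\big|\le C\bar\gamma^{m+2}(1+d_{ij})^{m(\nu+1)}e^{-\kappa d_{ij}}\|f\|
\le C\bar\gamma^p(1+d_{ij})^{-\nu-1}\|f\| .
\]
By~\eqref{eq:loc}, the components $w_i$ and $U_i$ of $G(s)f$ obey the same bound. Schur's test and~\eqref{eq:sum} conclude the proof.
\end{proof}

\section{Design of a State-Feedback Controller}\label{sec:design}
\subsection{Estimate of the cost}
The Laplace transform of a square integrable trajectory is holomorphic on $\CC_+$. We therefore correct the family $G$ by homogeneous solutions.

\begin{lem}\label{lem:dbar}
Let Assumptions~\ref{as:bd}--\ref{as:refl} hold. If $G$ is a locally Lipschitz family of right inverses on $\CC_+$, holomorphic for $\Re s>\omega+3$, then $J\le C(1+[G])$.
\end{lem}
\begin{proof}
Write $\|g\|_*=\operatorname{ess\,sup}_{x>0}\|g(x+\mathrm i\,\cdot)\|_{L^2(\RR)}$. Let $w^0$ be real with $\|w^0\|=1$. Set $k=\omega+1$ and $w^1(s)=\mathcal R(s+k)w^0$. This is the Laplace transform of $e^{-kt}S(t)w^0$, so $\|w^1\|_*\le C$. The function
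\[
\tilde z(s)=(w^1(s),0)+kG(s)w^1(s)
\]
solves~\eqref{eq:P} with $f=w^0$. By~\eqref{eq:ker}, $\dbar\tilde z=\mathcal Ng$, where $g=ke^{\tau s}\Delta^{-1}Y(\dbar G)w^1$. The function $g$ vanishes for $\Re s>\omega+3$, and $\|g\|_*\le C[G]$.

We solve $\dbar b=g$ by a Fourier transform in $\Im s$, with dual variable $t$. The equation becomes $(\partial_x-t)\hat b=2\hat g$, and we take
\[
\hat b(x,t)=2\int_0^xe^{t(x-x')}\hat g(x',t)dx'\quad(t<0),\qquad
\hat b(x,t)=-2\int_x^\infty e^{t(x-x')}\hat g(x',t)dx'\quad(t>0).
\]
Both exponentials are at most $1$. Minkowski's inequality and Plancherel's theorem give $\|b\|_*\le2(\omega+3)\|g\|_*$.

The function $z=\tilde z-\mathcal Nb$ satisfies $\dbar z=0$ in the sense of distributions, so it is holomorphic. It still solves~\eqref{eq:P} with $f=w^0$, and $\|z\|_*\le C(1+[G])$. By the Paley--Wiener theorem, $z$ is the Laplace transform of a pair $(w,U)$ whose norm in $L^2(0,\infty)$ is at most $C(1+[G])$. For $\Re s>\omega$, the input determines the state in~\eqref{eq:P}. Hence $w$ is the solution of~\eqref{eq:sys} with data $w^0$ and $U$. Taking real parts gives a real input.
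\end{proof}

\begin{thm}\label{thm:cost}
Under Assumptions~\ref{as:bd}--\ref{as:refl}, there are constants $C$ and $p$, depending only on $M,L,\nu$, such that
\[
\sqrt{\Gamma/2}\le J\le C\,\Gamma^p .
\]
\end{thm}
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:patch} and~\ref{lem:dbar} with $\Omega=\CC_+$.

Suppose that $J<\infty$. The square integrable trajectories issued from $w^0$ form a closed affine space. Its element of minimal norm, denoted by $z[w^0]=(w[w^0],U[w^0])$, is linear in $w^0$ and has norm at most $J\|w^0\|$. Its Laplace transform defines a right inverse. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:low}
\gamma(s)\le J/\sqrt{2\Re s},\qquad s\in\CC_+ .
\end{equation}
Given $s$ with $\Re s\ge0$, set $\alpha=s+1/(2J^2)$. Then $\gamma(\alpha)\le J^2$, and Lemma~\ref{lem:pert} with $\theta=0$ gives $\gamma(s)\le2J^2$.
\end{proof}

\begin{rem}
Neither Assumption~\ref{as:cut} nor Assumption~\ref{as:refl} can be dropped. Take a chain with $\lambda_i=\mu_i=1$, $q_1=1$, $\bar q_i=2$, all other coefficients zero, and $1\in\cA$. In~\eqref{eq:P}, the values $y_i=u_i(1)$ satisfy $y_1=e^{-2s}U_1+h_1$ and $y_i=2e^{-s}y_{i-1}+h_i$, where $|h|\le C\|f\|$. If $|2e^{-s}|\le1$, solve forward with $U=0$. Otherwise, solve backward from $y_N=0$ and then choose $U_1$. This gives $\Gamma\le CN$. On the other hand, an initial wave in $u_2$ reaches edge $N$ multiplied by $2^{N-2}$, whatever the inputs. Thus $J\ge c\,2^N$. For $\cA=\{1\}$, only the bound on the block size fails. For $\cA=\{1,\dots,N\}$, only Assumption~\ref{as:refl} fails.
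\end{rem}

\subsection{A local auto-regressive control law}
Let $W:X\to C^0([0,T],X)$ and $V:X\to L^2((0,T),\RR^\cA)$ be bounded linear maps. Their values are extended by zero outside $[0,T]$. We write $W*\xi=\int(W\xi(t'))(\cdot-t')dt'$, and likewise for $V$, the integral being taken in $L^2_{\rm loc}$. We consider the control law
\begin{equation}\label{eq:ctrl}
\xi(t)=k\big(w(t)-(W*\xi)(t)\big),\qquad U(t)=(V*\xi)(t),\qquad t\ge0,
\end{equation}
with an initial history $\xi^0\in L^1((-T,0),X)$. As in~\cite{BAB1}, it is auto-regressive and has a finite \emph{memory} $T$. We say that it has \emph{range} $R$ if $W$ and $V$ do not couple points of the graph at distance greater than $R$.

\begin{thm}\label{thm:ctrl}
Let Assumption~\ref{as:bd} hold, and let $J<\infty$. There is a control law~\eqref{eq:ctrl} with memory $T\asymp J^2$ and range $2\nu T\log T$ for which the closed loop is well-posed and, for all $t\ge0$,
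\[
\|w(t)\|+\|U\|_{L^2(t,\infty)}+\|\xi\|_{L^1(t-T,t)}\le CJe^{-t/T}\big(\|w^0\|+J\|\xi^0\|_{L^1}\big).
\]
If $\xi^0=0$, then $\|(w,U)\|_{L^2(0,\infty)}\le CJ\|w^0\|$.
\end{thm}
\begin{proof}
Set $k=\omega+2$ and $T=C_1J^2$, with $C_1\ge4$ to be chosen.

\emph{The gains.} For each node $a$, let $\varphi_a=\max\{e^{-\dist(\cdot,a)/T}-T^{-\nu},0\}$. This function is supported within distance $\nu T\log T$ of $a$, and $|\varphi_a'|\le(\varphi_a+T^{-\nu})/T$ there. At each point, $\sum_a\varphi_a^2\ge c$, and at most $CT^{2\nu}$ terms are non-zero. Hence $\sum_a|\varphi_a'|^2\le CT^{-2}\sum_a\varphi_a^2$. The functions $\chi_a=\varphi_a/(\sum_{a'}\varphi_{a'}^2)^{1/2}$ therefore satisfy
\[
\sum_a\chi_a^2=1,\qquad\sum_a|\chi_a'|^2\le CT^{-2}.
\]
Using the optimal trajectories from the proof of Theorem~\ref{thm:cost}, define
\[
(Wf,Vf)(t)=(1-t/T)\sum_a\chi_a\,z[\chi_af](t),\qquad0\le t\le T .
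\]
These gains have the stated range. The function $Wf$ equals $f$ at $t=0$ and vanishes at $t=T$. It solves~\eqref{eq:sys} with the input $Vf$ and the in-domain source
\[
(Ef)(t)=\sum_a\big((1-t/T)\chi_a'\Lambda-\chi_a/T\big)\,w[\chi_af](t).
\]
We have $\sum_a\|z[\chi_af]\|_{L^2}^2\le J^2\|f\|^2$. The Cauchy--Schwarz inequality in $a$, followed by~\eqref{eq:energy}, yields
\begin{equation}\label{eq:gains}
\|(Wf,Vf)\|_{L^2}\le J\|f\|,\qquad\|Ef\|_{L^2}\le\frac{CJ}T\|f\|,\qquad\sup_t\|(Wf)(t)\|\le CJ\|f\| .
\end{equation}
In particular, $\|Ef\|_{L^1}\le CC_1^{-1/2}\|f\|$.

\emph{The closed loop.} By superposition, $W*\xi$ solves~\eqref{eq:sys} with the input $V*\xi$ and the source $\xi+E*\xi$. Thus $\xi/k=w-W*\xi$ has zero input and the source $-\xi-E*\xi$. The closed loop is therefore equivalent to
\begin{equation}\label{eq:xi}
\xi(t)=e^{-kt}S(t)\xi(0)-k\int_0^te^{-k(t-t')}S(t-t')(E*\xi)(t')dt',
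\end{equation}
where $\xi(0)=k(w^0-(W*\xi^0)(0))$. Let $I(t)=\int_{-T}^te^{t'/T}\|\xi(t')\|dt'$. Fubini's theorem gives $\int_0^te^{t'/T}\|E*\xi\|dt'\le CC_1^{-1/2}I(t)$. Since $\|e^{-kt}S(t)\|\le Ce^{-2t}$, we deduce that
\[
I(t)-I(0)+e^{t/T}\|\xi(t)\|\le C\|\xi(0)\|+CC_1^{-1/2}I(t).
\]
Choose $C_1$ so that the last coefficient is at most $1/2$. The same estimate shows that~\eqref{eq:xi} is a contraction in the weighted $L^1$ norm. It thus has a unique solution, which is continuous, and
\[
I(\infty)+\sup_{t\ge0}e^{t/T}\|\xi(t)\|\le C\big(\|w^0\|+J\|\xi^0\|_{L^1}\big).
\]
The decay estimate now follows from~\eqref{eq:gains}, since $w=W*\xi+\xi/k$ and $U=V*\xi$. If $\xi^0=0$, then $\|(w,U)\|_{L^2}\le J\|\xi\|_{L^1}+\|\xi\|_{L^1}^{1/2}\|\xi\|_{L^\infty}^{1/2}\le CJ\|w^0\|$.
\end{proof}

Theorems~\ref{thm:cost} and~\ref{thm:ctrl} together give the following criterion.
\begin{cor}
For a family of networks that satisfy Assumptions~\ref{as:bd}--\ref{as:refl} with the same $M,L,\nu$, the following statements are equivalent.
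\begin{enumerate}
\item The Hautus constants $\Gamma$ are bounded.
\item The costs $J$ are bounded.
\item There are $T,R,C',\omega'>0$ such that each network admits a control law~\eqref{eq:ctrl} of memory at most $T$ and range $R$ for which $\|w(t)\|+\|U\|_{L^2(t,\infty)}\le C'e^{-\omega't}\|w^0\|$ when $\xi^0=0$.
\end{enumerate}
\end{cor}

\section{Long Chains}\label{sec:chain}
Throughout this section, the network is a chain~\eqref{eq:chain} that satisfies Assumptions~\ref{as:bd}--\ref{as:refl} and the following condition. The coefficient $\bar q_1$ plays no role and may be chosen freely.
\begin{assum}\label{as:trans}
$1/M\le|\bar q_i|\le M$ for all $i$, and $|\bar\rho_i|\ge1/M$ for all $i\notin\cA$ with $i<N$.
\end{assum}

\subsection{A tridiagonal criterion}
Number the blocks $1,\dots,n$ from left to right. Thus $|\cA|=n$ if $N\in\cA$, and $|\cA|=n-1$ otherwise. At an unactuated interior node,~\eqref{eq:chain} reads
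\[
w_{i+1}(0)=\Pi_iw_i(1),\qquad
\Pi_i=\frac1{\bar\rho_i}\begin{pmatrix}\bar q_{i+1}\bar\rho_i-q_{i+1}\rho_i&q_{i+1}\\-\rho_i&1\end{pmatrix}.
\]
Let block $j$ consist of the edges $k,\dots,l$. Set $\pi_j=(1,0)$ if $l\in\cA$, and $\pi_j=(-\rho_N,1)$ if $l=N\notin\cA$. Define two entire functions by
\[
\big(a_j(s),\,r_j(s)\big)=\pi_j\,\Phi_l(1,s)\Pi_{l-1}\cdots\Pi_k\Phi_k(1,s)\begin{pmatrix}\bar q_k&q_k\\0&1\end{pmatrix}.
\]
On every vertical strip, these square matrices and their inverses are bounded. Hence
\begin{equation}\label{eq:ar}
|a_j(s)|+|r_j(s)|\asymp1 .
\end{equation}
Eliminating the interior nodes shows that the determinant $\det F_\beta$ of this block is $\pm\bar\rho_k\cdots\bar\rho_{l-1}r_j$. For $\phi\in\CC^n$, with $\phi_{n+1}=0$, set
\begin{equation}\label{eq:form}
\mathcal E_s(\phi)=\sum_{j=1}^{|\cA|}|\phi_j-a_{j+1}(s)\phi_{j+1}|^2+\sum_{j=1}^n|r_j(s)\phi_j|^2,\qquad
\delta(s)=\min_{|\phi|=1}\mathcal E_s(\phi)^{1/2}.
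\end{equation}
Thus $\delta(s)^2$ is the lowest eigenvalue of a Hermitian tridiagonal matrix.

\begin{prop}\label{prop:tri}
On every vertical strip, $1+\gamma(s)\asymp1+1/\delta(s)$. In particular,
\[
\Gamma\asymp1+\sup_{0\le\Re s\le\omega+1}1/\delta(s).
\]
\end{prop}
\begin{proof}
On block $j$, set $b_j=v_k(0)$ and $y_j=\pi_jw_l(1)$. Then $w_k(0)=(\bar q_ky_{j-1}+q_kb_j,b_j)^\top$. By~\eqref{eq:voc}, problem~\eqref{eq:P} is equivalent to
\begin{equation}\label{eq:red}
y_j-a_j(s)y_{j-1}-r_j(s)b_j=h_j,\qquad1\le j\le n,
\end{equation}
with $y_0=0$, and with $y_n=0$ if $N\notin\cA$. Here $h_j$ is a linear functional of the restriction of $f$ to block $j$, and it is entire in $s$. Its norm is at most $C$. Testing on the last edge of the block shows that its norm is at least $c$. By~\eqref{eq:trace}, $\|z\|+\|f\|\asymp|(y,b)|+\|f\|$. Finally, $\mathcal E_s(\phi)$ is the squared norm of the image of $\phi$ under the transpose of the map $(y,b)\mapsto h$. The least norm of a right inverse of this map is therefore $1/\delta(s)$.
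\end{proof}

\begin{cor}\label{cor:win}
Let $\ell\le n$ and $0<\eta\le1$. Suppose that, for each $s$ with $0\le\Re s\le\omega+1$, any $\ell$ consecutive blocks include one with $|r_j(s)|\ge\eta$. Then $J\le C^\ell\eta^{-p}$.
\end{cor}
\begin{proof}
Fix a window of $\ell$ consecutive blocks. Let $e^2$ be the sum of the terms of $\mathcal E_s(\phi)$ that only involve this window. Inside it, \eqref{eq:ar} gives $|\phi_j|\le C|\phi_{j+1}|+e$ and
\[
|\phi_{j+1}|\le C\big(|a_{j+1}\phi_{j+1}|+|r_{j+1}\phi_{j+1}|\big)\le C(|\phi_j|+e).
\]
One entry is at most $e/\eta$, so all entries in the window are at most $C^\ell e/\eta$. Cover the chain by windows so that each block is used at most twice. We obtain $1/\delta(s)\le C^\ell/\eta$, and Theorem~\ref{thm:cost} applies.
\end{proof}

The same two inequalities show that $\delta(s)=0$ exactly when $N\notin\cA$ and all the $r_j$ vanish at $s$. For two blocks, this is the counterpart of the common-zero condition of~\cite{BAB1}. With $\ell=2$, the corollary says that imposing such a condition uniformly on neighboring blocks is enough for chains of any length.

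\subsection{Identical and nearly identical blocks}
Fix one block whose last edge is actuated. Let $a,r$ be its two functions, and let $q,\bar q$ be the coefficients at its left end. We join $n$ copies of this block, and in the $j$-th copy we replace $q$ and $\bar q$ by
\[
q+\eps\zeta_j\quad\text{and}\quad\bar q\,e^{\eps\zeta_j'},\qquad\text{where }\zeta_j,\zeta_j'\in[-1,1]\text{ for }j\ge1 .
\]
Then $r_j=r+\eps\zeta_ja/\bar q$ and $a_j=e^{\eps\zeta_j'}a$. Let $J_n$ be the cost of this chain. From now on, constants may depend on the block, and $0\le\eps\le\eps_0$ for a sufficiently small constant $\eps_0>0$. We enlarge $M$ so that all these chains satisfy the standing assumptions.

Define the set of \emph{critical zeros}
\[
\mathcal Z=\{s:\ \Re s\ge0,\ r(s)=0,\ |a(s)|\ge1\}.
\]
Let $\eps=0$ and $s\in\mathcal Z$. Test~\eqref{eq:form} with $\phi_j=a(s)^{n-j}$ if $|a(s)|>1$, and with $\phi_j=(n+1-j)a(s)^{-j}$ if $|a(s)|=1$. This gives, respectively,
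\begin{equation}\label{eq:test}
1/\delta(s)\ge|a(s)|^{n-1}\qquad\text{and}\qquad1/\delta(s)\ge n/\sqrt3 .
\end{equation}
For $\Re s>\omega$, the number $\gamma(s)$ is bounded in $n$. Hence $\mathcal Z\subset\{\Re s\le\omega\}$. The matching upper bounds need a non-degeneracy condition.

\begin{assum}\label{as:nd}
\emph{(i)} There is no sequence $(s_k)$ with bounded non-negative real parts such that $|\Im s_k|\to\infty$, $r(s_k)\to0$ and $\liminf|a(s_k)|\ge1$.
\emph{(ii)} The critical zeros are simple and do not lie on the imaginary axis.
\end{assum}
Condition (i) makes $\mathcal Z$ finite. It is automatic when the block has one edge, because then $r(s)-qe^{-s/\lambda}\to0$ as $|\Im s|\to\infty$ in a strip, by~\eqref{eq:ibp} and the Riemann--Lebesgue lemma.

Under Assumption~\ref{as:nd}, each $r_j$ has a single zero $s_j$ near a given $s_*\in\mathcal Z$. Let $\delta_{s_*}$ be the minimum in~\eqref{eq:form} when $a_j(s)$ and $r_j(s)$ are replaced by the numbers $a_j(s_j)$ and $s_j-s_{j+1}$. In this setting the exponent $p$ can be removed.

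\begin{lem}\label{lem:sharp}
Under Assumption~\ref{as:nd}, $J_n\le C\big(1+\sum_{s_*\in\mathcal Z}1/\delta_{s_*}\big)$.
\end{lem}
\begin{proof}
Choose $t>0$ so that the closed discs of radius $4t$ about the critical zeros are disjoint, lie in $\{0<\Re s<\omega+1\}$, and contain no other zero of $r$. For small $\eps_0$, we have $|r_j|\ge c$ on each annulus $t\le|s-s_*|\le4t$. By Rouch\'e's theorem, $s_j$ is the only zero of $r_j$ in the disc, and it is simple.

\emph{Away from the critical zeros.} Let $\Omega$ be $\CC_+$ minus the closed discs of radius $t$. By compactness and condition (i), there is a constant $\eta>0$ such that, for small $\eps_0$, every $s\in\Omega$ with $\Re s\le\omega+1$ and every $j$ satisfy $|r_j(s)|\ge\eta$ or $|a_j(s)|\le1-\eta$. Solve~\eqref{eq:red} from left to right. In the first case choose $b_j$ so that $y_j=0$, and otherwise take $b_j=0$. Then $|y_j|\le(1-\eta)|y_{j-1}|+|h_j|$, so $|(y,b)|\le C|h|$. Thus $\gamma\le C$ on $\Omega$, and Lemma~\ref{lem:patch} gives a family $G_\Omega$ with $[G_\Omega]\le C$.

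\emph{Near a critical zero.} Given $h\in\CC^n$, choose $(x,x')\in\CC^{2n}$, linear in $h$ and of norm at most $|h|/\delta_{s_*}$, such that
\[
x_j-a_j(s_j)x_{j-1}+(s_j-s_{j+1})x_j'=h_j,\qquad x_0=0 .
\]
Set $y_0=0$ and $y_j(s)=x_j+(s-s_{j+1})x_j'$. Then $y_j-a_jy_{j-1}-h_j$ vanishes at $s_j$. Its quotient $b_j$ by $r_j$ is holomorphic in the disc of radius $4t$, and the maximum principle bounds it by $C$ times the supremum of the numerator. This defines a holomorphic right inverse for~\eqref{eq:red}. Composing it with the map $f\mapsto h$, we obtain a holomorphic right inverse $G_*(s)$ for~\eqref{eq:P}, of norm at most $C(1+1/\delta_{s_*})$.

\emph{Patching.} Let $\psi$ be a smooth cut-off, equal to $1$ for $|s-s_*|\le2t$ and to $0$ for $|s-s_*|\ge3t$. Set $G=\psi G_*+(1-\psi)G_\Omega$ in each disc, and $G=G_\Omega$ elsewhere. In the disc,
\[
\dbar G=(\dbar\psi)(G_*-G_\Omega)+(1-\psi)\dbar G_\Omega ,
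\]
and $|\Delta_i|\ge c$ on the support of $\dbar\psi$. By~\eqref{eq:trace}, $[G]\le C(1+\sum1/\delta_{s_*})$. Lemma~\ref{lem:dbar} concludes the proof.
\end{proof}

\begin{thm}\label{thm:per}
Consider $n$ identical blocks ($\eps=0$) that satisfy Assumption~\ref{as:nd}. If $\mathcal Z$ is empty, then $J_n\asymp1$. Otherwise, with $\varrho=\max_{\mathcal Z}|a|$,
\[
J_n\asymp n\quad\text{if }\varrho=1,\qquad\qquad J_n\asymp\varrho^n\quad\text{if }\varrho>1 .
\]
\end{thm}
\begin{proof}
The lower bounds follow from~\eqref{eq:test}, Proposition~\ref{prop:tri} and~\eqref{eq:low}. For the upper bounds, note that $s_j=s_*$ for all $j$. Inverting the bidiagonal matrix in~\eqref{eq:form} gives $1/\delta_{s_*}\le\sum_{k<n}|a(s_*)|^k$, and Lemma~\ref{lem:sharp} applies.
\end{proof}

\begin{exa}\label{ex:exp}
Let every edge be actuated, with
\[
\lambda_i=\mu_i=1,\quad\sigma_i^+=1,\quad\sigma_i^-=25,\quad q_i=\rho_i=\bar\rho_i=\tfrac14,\quad\bar q_i=\tfrac12 .
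\]
The boundary couplings are dissipative uniformly in $N$, since $\|K\|\le\sqrt7/4$. The inputs can cancel the terms in $\bar\rho_i$, which leaves a cascade. Applying~\cite{CVKB} to each edge then stabilizes the chain in finite time. However, the matrix $\Lambda_i^{-1}(\Sigma_i-5)$ is nilpotent, so
\[
\Phi_i(1,5)=\begin{pmatrix}-4&1\\-25&6\end{pmatrix},\qquad r(5)=0,\qquad a(5)=-2 .
\]
By~\eqref{eq:test} and~\eqref{eq:low}, which do not use Assumption~\ref{as:nd}, we have $J\ge c\,2^N$.
\end{exa}

This growth comes from a zero shared by all the blocks. Small differences between the blocks change the picture.

\begin{thm}\label{thm:rand}
Let $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] If $\zeta_j=(-1)^j$ and $\zeta_j'=0$, then $J_n\le C\eps^{-p}$ for all $n\ge2$.
\item[(b)] If all the $\zeta_j,\zeta_j'$ are independent and uniform on $[-1,1]$, then $\log J_n=O(\sqrt{\log n})$ almost surely.
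\item[(c)] In case (b), suppose also that Assumption~\ref{as:nd} holds and that $\mathcal Z=\{s_*\}$ with $|a(s_*)|=1$. Then, almost surely,
\[
\lim_{n\to\infty}\frac{\log J_n}{\sqrt{\log n}}=\sqrt\eps .
\]
\end{enumerate}
\end{thm}
\begin{proof}
We have $r_i-r_j=\eps(\zeta_i-\zeta_j)a/\bar q$ and $|r|\le|r_j|+C|a|$. With~\eqref{eq:ar}, this gives
\[
|r_i(s)|+|r_j(s)|\ge c\,\eps|\zeta_i-\zeta_j|,\qquad0\le\Re s\le\omega+1 .
\]
Corollary~\ref{cor:win} with $\ell=2$ proves (a).

For (b), set $x=e^{-2\sqrt{\log n}}$ and $\ell=\lceil2\sqrt{\log n}\rceil+1$. In a given window of length $\ell$, all the $\zeta_j$ lie within $x$ of the first one with probability at most $x^{\ell-1}\le n^{-4}$. By the Borel--Cantelli lemma, almost surely no such window exists in $\{1,\dots,n\}$ for large $n$. Corollary~\ref{cor:win} then applies with $\eta=c\eps x$.

Statement (c) is proved in Appendix~\ref{app:rand}.
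\end{proof}

\begin{exa}
Take a block with one edge, and $\lambda=\mu=1$, $\sigma^+=-1$, $\sigma^-=0$, $q>1$. Then $a(s)=\bar qe^{-s}$ and $r(s)=e^{-s}(q-\int_0^1e^{2sx}dx)$. The function $r$ has one real zero $s_*$, which is positive and simple. Any other zero satisfies $q<\int_0^1e^{2x\Re s}dx$, hence $\Re s>s_*$. For $\bar q=e^{s_*}$, the hypotheses of (c) hold. The cost is of order $n$ without disorder, and equals $\exp((1+o(1))\sqrt{\eps\log n})$ with it.
\end{exa}

\section{Conclusion}
Under Assumptions~\ref{as:bd}--\ref{as:refl}, the Hautus constant determines the cost of stabilizing a hyperbolic network up to a power that does not depend on its size, and a local auto-regressive controller is optimal up to a constant factor. For chains, the cost is governed by the zeros that neighboring blocks nearly share and by the gains $a_j$ at these zeros. Several questions remain. We have not optimized the exponent $p$, which depends on the block size. The controller uses the full local state, its gains are computed from the whole network, and we have not studied its robustness to input delays. Graphs of exponential growth are also left open.

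\appendix
\section{Zeros of the Block Determinants}\label{app:zeros}
We prove Lemma~\ref{lem:zeros}. Since $\Delta_i$ has at most two factors, it is enough to treat one function $D=\det F_\beta$.

\emph{Without in-domain couplings.} Let $D^0$ be the determinant when $\Sigma=0$. If two distinct edges have their ends $x=0$ at the same node, that node is not actuated, by Assumption~\ref{as:cut}. Hence $Q$ is block diagonal, and its block $Q_\beta$ satisfies $\|Q_\beta^{-1}\|\le M$. Take the outgoing traces as unknowns. On a fixed vertical line, this multiplies the determinant by a factor bounded above and below. Expanding along the equations $u_i(1)=y_i$ leaves the matrix
\[
\begin{pmatrix}-Q_\beta&-K_{12}\\-K_{21}&\Xi(s)-K_{22}\end{pmatrix}.
\]
Its first rows are the conditions for $u_i(0)$, and its first columns correspond to $v_i(0)$, for $i\in\cA\cap\beta$. The $K_{kl}$ are submatrices of $K$. The matrix $\Xi(s)$ is diagonal, with entries $e^{s/\lambda_i}$ and $e^{s/\mu_i}$ for $i\in\beta\setminus\cA$. The determinant is
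\[
\pm\det Q_\beta\,\det\big(\Xi(s)-K_{22}+K_{21}Q_\beta^{-1}K_{12}\big).
\]
Define $x_*$ by $e^{x_*/M}=1+M+M^3$. On the line $\Re s=x_*$, all singular values of the last matrix are at least $1$. Hence $|D^0|\ge c$ on this line.

\emph{With in-domain couplings.} Drop the index $i$ and write $\Phi=\Phi^0P$, where $\Phi^0=\diag(e^{-sx/\lambda},e^{sx/\mu})$. Then $P'=\tilde\Sigma P$, where $\tilde\Sigma$ is off-diagonal with entries $\sigma^+e^{sx(1/\lambda+1/\mu)}/\lambda$ and $-\sigma^-e^{-sx(1/\lambda+1/\mu)}/\mu$. With $\Theta(x)=\int_0^x\tilde\Sigma$, an integration by parts gives
\begin{equation}\label{eq:ibp}
P(1)-I=\Theta(1)P(1)-\int_0^1\Theta\,\tilde\Sigma\,P\,dx .
\end{equation}
By Plancherel's theorem, $\Theta(x)$ has $L^2$ norm at most $C$ on the line $\Re s=x_*$, uniformly in $x$. The same is therefore true of $\Phi(1,\cdot)-\Phi^0(1,\cdot)$, and hence of $D-D^0$. Thus $|D|\ge c$ on this line, outside a set of measure at most $C$. In particular, there is a constant $R\ge1$ such that each $\alpha$ with $0\le\Re\alpha\le\omega+4$ lies within distance $R$ of a point $s_0$ with $|D(s_0)|\ge c$.

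\emph{Factorization.} We have $|D|\le C$ on $|s-s_0|\le8R$. By Jensen's formula, the number of zeros $z_k$ of $D$ in $|s-s_0|<4R$, counted with multiplicity, is bounded by a constant. Write $D=g\prod_k(s-z_k)$. Then $|g(s_0)|\ge c$, and the maximum principle gives $|g|\le C$ on $|s-s_0|\le8R$. The function $\log(C/|g|)$ is harmonic and non-negative on $|s-s_0|<4R$. By Harnack's inequality, $|g|\ge c$ on $|s-s_0|\le2R$. This disc contains $|s-\alpha|\le1$, which proves the lemma.\qed

\section{The Critical Random Chain}\label{app:rand}
We prove Theorem~\ref{thm:rand}(c). Fix $\eta\in(0,1)$. Constants may now depend on $\eps$ and $\eta$. The set $\mathcal Z$ is invariant under conjugation, so $s_*$ is real, and so are the $s_j$.

\emph{Lower bound.} We have $|r_j(s_*)|\le C|\zeta_j|$ and $|a_j(s_*)|=e^{\eps\zeta_j'}$. Set $g=(1-\eta)\eps$ and $k=\lfloor\sqrt{(\log n)/\eps}\rfloor$. Consider the following event on the window $[j-k,j+k]$:
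\[
\zeta_{j+l}'\ge1-\eta\ \text{ and }\ \zeta_{j+1-l}'\le\eta-1\quad(1\le l\le k),\qquad
|\zeta_{j+l}|\le e^{-g(k-|l|)}\quad(|l|\le k).
\]
Its probability is $(\eta/2)^{2k}e^{-gk^2}\ge n^{-1+\eta-o(1)}$. There are $\lfloor n/(2k+1)\rfloor$ disjoint windows, so the event fails on all of them with probability at most $\exp(-n^{\eta-o(1)})$. By the Borel--Cantelli lemma, almost surely it holds on some window for every large $n$.

On that window, define $\phi$ by $\phi_j=1$ and $\phi_i=a_{i+1}(s_*)\phi_{i+1}$, and set $\phi=0$ elsewhere. Then $|\phi_{j+l}|\le e^{-g|l|}$, so $\mathcal E_{s_*}(\phi)\le Cke^{-2gk}$. Proposition~\ref{prop:tri} and~\eqref{eq:low} give
\[
\liminf_{n\to\infty}\frac{\log J_n}{\sqrt{\log n}}\ge(1-\eta)\sqrt\eps .
\]

\emph{Upper bound.} By the implicit function theorem, $s_j$ is a smooth function of $\eps\zeta_j$, with derivative $-a(s_*)/(\bar qr'(s_*))\ne0$ at the origin. For small $\eps_0$, the $s_j$ are thus independent with a common bounded density. Set $\alpha_j=a_j(s_j)$ and $\vartheta=\log|a|$, which is Lipschitz near $s_*$. Then $\log|\alpha_j|=\eps\zeta_j'+\vartheta(s_j)$.

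For large $j$, set
\[
t=t_j=(1+\eta)\sqrt{\eps\log j},\qquad g_\pm=\max\{\eps\pm\vartheta(s_j),\,\eps/2\}.
\]
Either $g_++g_-=2\eps$, or one of the two equals $\eps/2$. In both cases $1/g_++1/g_-\ge2/\eps$. Call $j$ \emph{resonant} if, for both signs,
\begin{equation}\label{eq:res}
|s_{j\pm l}-s_j|\le e^{g_\pm l-t}\qquad\text{for all }1\le l\le t/g_\pm .
\end{equation}
Conditionally on $s_j$, these events are independent. The conditional probability that $j$ is resonant is therefore at most
\[
\exp\Big(-\frac{t^2}2\Big(\frac1{g_+}+\frac1{g_-}\Big)+Ct\Big)\le j^{-(1+\eta)^2+o(1)}.
\]
Almost surely, only finitely many $j$ are resonant.

Let $\phi\in\CC^n$, extended by zero. The form that defines $\delta_{s_*}$ is
\[
\mathcal E(\phi)=\sum_{i\ge1}\big(|\phi_i-\alpha_{i+1}\phi_{i+1}|^2+|s_i-s_{i+1}|^2|\phi_i|^2\big).
\]
Let $j\le n$ be large and not resonant, and let $e_j^2$ be the sum of the terms with $|i-j|\le2t/\eps$. Choose a sign for which~\eqref{eq:res} fails, and the least $l$ for which it does. Then
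\[
|s_{j\pm l}-s_{j\pm(l-1)}|\ge ce^{g_\pm l-t},\qquad\sum_{0\le k<l}|\vartheta(s_{j\pm k})-\vartheta(s_j)|\le C .
\]
For the plus sign, it follows that $|\phi_{j+l-1}|\le Ce^{t-g_+l}e_j$ and that $|\alpha_{j+1}\cdots\alpha_{j+k}|\le Ce^{g_+k}$ for $k<l$. For the minus sign, it follows that $|\phi_{j-l}|\le Ce^{t-g_-l}e_j$ and that $|\alpha_{j-k+1}\cdots\alpha_j|^{-1}\le Ce^{g_-k}$ for $k\le l$. In either case we return to the index $j$ by means of the inequalities $|\phi_i-\alpha_{i+1}\phi_{i+1}|\le e_j$. Since $g_\pm l\le t$, this gives $|\phi_j|\le Ce^{t}e_j$.

For the finitely many remaining $j$, we use $|\phi_j|^2\le\mathcal E(\phi)/|s_j-s_{j+1}|^2$, where the denominator is almost surely positive. Summing over $j\le n$ yields $|\phi|^2\le C't_ne^{2t_n}\mathcal E(\phi)$ for $n\ge2$, with an almost surely finite $C'$ independent of $n$. Lemma~\ref{lem:sharp} now gives
\[
\limsup_{n\to\infty}\frac{\log J_n}{\sqrt{\log n}}\le(1+\eta)\sqrt\eps .
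\]
Letting $\eta\to0$ along a sequence completes the proof.\qed

\end{document}
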